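# Perfect Conditioning of Quasiconvex Objectives with Mirror Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The global convergence theory of pseudo mirror descent requires smoothness and a Polyak-Łojasiewicz inequality for the composition $f\circ\nabla\Phi^*$ of the objective with an inverse mirror map. We determine how well conditioned this composition can be made by choosing $\Phi$. On a Hilbert space, every coercive, strictly quasiconvex barrier becomes exactly $f^*+\frac12\|\theta\|^2$ under a unique mirror map. The objective need not be convex or differentiable. For a general norm, the best condition number is the same for all such objectives and equals the squared martingale type 2 constant of the dual norm. Quasiconvexity is also necessary: a continuous objective that has condition number one for every inner product must be quasiconvex. As an application, we find an optimal link function for learning a Poisson intensity known to lie between two given functions, and obtain a convergence guarantee that assumes no bound on the iterates.

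## 1 Introduction

Yang et al. [2019] introduced pseudo mirror descent to learn positive functions without projections. The method updates a dual variable $\theta$ and returns $x=\nabla\Phi^*(\theta)$, where $\Phi$ is convex. Their Assumptions 1 and 2 ask that the dual objective
$$f_\Phi=f\circ\nabla\Phi^*$$
be smooth and satisfy a Polyak-Łojasiewicz (PL) inequality. The ratio of the two constants governs their global rates. They emphasize that $\Phi$ can be designed freely and that $f$ need not be convex. Yet in their main example, the Poisson likelihood with the entropy, the assumptions hold only under bounds on the iterates.

This leaves a basic question. *Which objectives satisfy these assumptions for some mirror map, and what is the best condition number that a mirror map can give?*

The analogous question for relative smoothness [Bauschke et al., 2017] is settled for convex $f$ by taking $\Phi=f$. Here that choice does not help even for quadratics, because it replaces the Hessian $A$ by $A^{-1}$.

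### 1.1 Reshaping an Objective: Existing Results

**Changing the values.** A quasiconvex function is one with convex sublevel sets. It is natural to try to make it convex by an increasing transformation of its values. This is impossible in general [de Finetti, 1949, Fenchel, 1953].

**Changing the variables.** Boumal et al. [2026, Theorem 3.3] show that a smooth coercive function with a single, nondegenerate critical point is a quadratic after a diffeomorphism. Sontag [2026] extends their structure theory to weakened PL conditions. These results are finite-dimensional and smooth. The diffeomorphism is not unique, and it need not be the gradient of a convex function.

**Hamilton–Jacobi equations.** The identity $f_\Phi=G$ is the equation $G(\nabla\Phi)=f$. For convex $f$ and $G$, convex solutions arise as value functions in optimal control [Rockafellar, 1973, Goebel, 2005]. Boulmezaoud et al. [2018] prove that a $C^2$ function that is bounded below is convex if its squared gradient norm is convex. They also prove that the gradient norm determines a bounded-below convex function up to a constant, and Pérez-Aros et al. [2021] extend this to nonsmooth functions. Lê and Tapia-García [2024] construct functions with prescribed global slope on metric spaces by minimizing over discrete chains. These existence results either assume convex data or do not assert that the solution is convex.

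### 1.2 Our Contribution

We prove that the sublevel sets of a strictly quasiconvex barrier can be carried onto those of any finite one by the gradient of a single convex function (Theorem 3). This is an analogue, for nested convex sets, of the theorem of Brenier [1991] for measures. It gives the exact value of the best dual condition number in every separable reflexive space (Theorem 6). We show that quasiconvexity is the right hypothesis (Theorems 8 and 9), and we extend the convexity criterion of Boulmezaoud et al. to quasiconvex gradient norms (Proposition 5).

The optimal mirror map depends on the objective, so these are structural results and do not by themselves give an algorithm. In Section 3 we show that, for the Poisson likelihood, the map built for one known reference objective is minimax optimal over a whole class of unknown ones.

## 2 Conditioning in the Dual Space

Let $\mathcal X\ne\{0\}$ be a separable reflexive Banach space with norm $\|\cdot\|$, and let $\mathcal X^*$ be its dual, with norm $\|\cdot\|_*$. The main case is a Hilbert space. We consider $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ with nonempty domain $U=\{f<\infty\}$, and write $f^*=\inf f$. For a mirror map, $\Phi^*$ denotes the Fenchel conjugate.

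**Definition 1** (Mirror map). *A mirror map on $U$ is a proper, lower semicontinuous, convex function $\Phi$ on $\mathcal X$ whose subdifferential is the graph of a bijection $\nabla\Phi:U\to\mathcal X^*$.*

The inverse bijection is $\nabla\Phi^*$. In $\mathbb R^n$, mirror maps are the Legendre functions whose conjugate is finite everywhere.

**Definition 2** (Dual condition number). *A differentiable function $F$ on $\mathcal X^*$ is $(L,\gamma)$-conditioned, for $L,\gamma>0$, if for all $\theta,\theta'$,*
$$\|\nabla F(\theta)-\nabla F(\theta')\|\le L\|\theta-\theta'\|_*,\qquad \tfrac12\|\nabla F(\theta)\|^2\ge\gamma\,(F(\theta)-\inf F).$$
*We let $\kappa(f)\in[0,\infty]$ be the infimum of $L/\gamma$ such that $f_\Phi$ is $(L,\gamma)$-conditioned for some mirror map $\Phi$ on $U$.*

For a Hilbert norm these are the two inequalities of Yang et al. [2019], with $L=M\mu^{-1}$ in their notation. They also assume that $\Phi$ is $\mu$-strongly convex, although $\mu$ enters their rates only through $L$. We treat that property in Corollary 4.

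**Assumption A.**

1. *The sets $\{f\le c\}$, $c\in\mathbb R$, are closed, bounded and convex.*
2. *$f$ is not constant on any nontrivial segment in $U$.*
3. *If $f(x)<c$, then no nonzero continuous linear functional attains its maximum over $\{f\le c\}$ at $x$.*

By A1 and reflexivity, $f$ has a minimizer $x^*$, and by A2 it is unique. Condition A3 is the barrier property. It is phrased so that $U$ may have empty interior.

**Example 1** (Continuous barriers). Let $U$ be open and convex. Let $f$ be continuous and strictly quasiconvex on $U$, and tend to $+\infty$ at $\partial U$ and at infinity. Then Assumption A holds, since the point $x$ in A3 is interior to $\{f\le c\}$.

**Example 2** (Positive functions in $\mathcal L_2[0,1]$). Let $f(x)=\int(x-u\log x)+\lambda\|x\|^2$ on $U=\{x>0:\log x\in\mathcal L_1\}$, where $\lambda>0$ and $u$ lies between two positive constants. Fatou's lemma and strong convexity give A1 and A2. By convexity, a functional $\theta$ as in A3 is maximized at $x$ over all of $U$. Testing with $x(1+\frac12\operatorname{sgn}\theta)$ gives $\theta=0$.

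### 2.1 Matching Sublevel Sets

Let $G:\mathcal X^*\to\mathbb R$ be the shape that we want $f_\Phi$ to have. Translate both functions so that they have minimum $0$ at the origin, and set
$$C_t=\{f\le t\},\qquad D_t=\{G\le t\},\qquad h_t(v)=\max_{\theta\in D_t}\langle\theta,v\rangle .$$
A *chain to $x$* consists of levels $0\le t_1\le\dots\le t_m$ and points $x_i\in C_{t_i}$, with $x_0=0$ and $x_m=x$. Define
$$V(x)=\inf_{\text{chains to }x}\ \sum_{i=1}^m h_{t_i}(x_i-x_{i-1}),\qquad \Phi=\text{the lower semicontinuous envelope of }V. \tag{1}$$
When $G$ is a function of the norm, this is a variant of the chain formula of Lê and Tapia-García [2024]. Ordering the levels lets us average two chains level by level, which uses only the convexity of the sets $C_t$.

**Theorem 3** (Matching). *Let $f$ and a real-valued $G$ satisfy Assumption A on $\mathcal X$ and $\mathcal X^*$, respectively. Then there is a mirror map $\Phi$ on $U$, given by (1), such that*
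$$f_\Phi-f^*=G-G^*.$$
*It is unique up to an additive constant if $\dim\mathcal X<\infty$, or if $G$ is convex and $G-G^*\ge c\|\cdot-\,\theta^*\|_*^2$ for some $c>0$, where $\theta^*$ minimizes $G$.*

The proof is in Appendix B. If $f$ satisfies only A1, the same proof gives $f(x)-f^*=\min\{G(\theta)-G^*:\theta\in\partial\Phi(x)\}$, with $\min\emptyset=\infty$. Taking $G$ quadratic yields the following (see Appendix C).

**Corollary 4** (The perfect mirror map). *Let $\mathcal X$ be a Hilbert space and let $f$ satisfy Assumption A. Up to an additive constant, exactly one mirror map satisfies*
$$f(\nabla\Phi^*(\theta))=f^*+\tfrac12\|\theta\|^2\quad\text{for all }\theta .$$
*In the setting of Example 1, $\Phi$ is continuously differentiable on $U$. If $f$ is $\mu^2$-strongly convex, then $\Phi$ is $\mu$-strongly convex on $U$.*

For instance, $f=\frac12x^\top Ax$ gives $\Phi=\frac12x^\top A^{1/2}x$. The averaging idea also shows that convexity of the solution is forced (see Appendix D).

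**Proposition 5.** *Let $\psi$ be Fréchet differentiable and bounded below on a Banach space. If $\|\nabla\psi\|_*$ is quasiconvex, then $\psi$ is convex.*

### 2.2 The Dual Condition Number: Value and Scope

**The exact value.** Let $T\in[1,\infty]$ be the martingale type 2 constant of $\mathcal X^*$. This is the least constant such that
$$\mathbb E\Big\|\sum_i d_i\Big\|_*^2\le T^2\sum_i\mathbb E\|d_i\|_*^2 \tag{2}$$
for all finite sequences of finitely valued random vectors with $\mathbb E[d_i\mid d_1,\dots,d_{i-1}]=0$.

**Theorem 6.** *Every $f$ with a unique minimizer has $\kappa(f)\ge T^2$. Under Assumption A,*
$$\kappa(f)=T^2 .$$

The optimum is therefore a property of the norm alone. The proof, in Appendix E, combines Theorem 3 with the extremal function used in the renorming theorem of Pisier [1975]. Srebro et al. [2011] use martingale type in a related way for online learning.

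**Corollary 7.** *Under Assumption A:*

- *$\kappa(f)=1$ on a Hilbert space.*
- *On $\mathcal L_p[0,1]$, $\kappa(f)=1/(p-1)$ if $1<p\le2$, and $\kappa(f)=\infty$ if $2<p<\infty$.*
- *On $\ell_1^n$ with $n\ge3$, $\lfloor\log_2n\rfloor\le\kappa(f)\le2e\log n$.*

**Necessity of quasiconvexity.** Assumption A is unaffected by passing to an equivalent inner product, so it gives $\kappa(f)=1$ for all of them. The converse holds in a quantitative form (see Appendix F).

**Theorem 8.** *Let $f$ be continuous on an open convex subset $U$ of a Hilbert space, with a unique minimizer. Suppose $\kappa(f)\le K$ for every equivalent Hilbert norm. Then for all $x,y\in U$ and $z\in[x,y]$,*
$$f(z)-f^*\le K\,\big(\max\{f(x),f(y)\}-f^*\big).$$

For smooth objectives we obtain an equivalence, with no strictness assumption (see Appendix G). Part (b) is a global Morse lemma whose chart is the gradient of a convex function.

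**Theorem 9.** *Let $U\subset\mathbb R^n$ be open and convex. Let $f\in C^\infty(U)$ have compact sublevel sets and a single critical point, at which its Hessian is positive definite. The following are equivalent.*

*(a) $f$ is quasiconvex.*

*(b) For every $A\succ0$ there is a mirror map $\Phi\in C^\infty(U)$ with $\nabla^2\Phi\succ0$ and $f_\Phi(\theta)=f^*+\frac12\theta^\top A\theta$.*

*(c) $\kappa(f)=1$ for every inner product on $\mathbb R^n$.*

Without quasiconvexity, mirror maps may gain only a constant factor, even for a fixed norm and a star-convex PL objective (see Appendix F).

**Proposition 10.** *On Euclidean $\mathbb R^2$, let $f(x)=\frac12\|x\|^2+\beta x_1^2x_2^2/\|x\|^2$, with $f(0)=0$ and $\beta\ge0$. Put $L=1+\frac52\beta$. Then $f$ is itself $(L,1)$-conditioned, and $\kappa(f)\ge L/200$.*

## 3 Mirror Maps for Point Process Estimation

### 3.1 An Optimal Link for Poisson Intensities

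Let $\Omega$ be $[0,1]$ or a finite grid, with the uniform probability measure. The expected negative log-likelihood under a true intensity $u$ is
$$f_u(x)=\int_\Omega(x-u\log x),\qquad x\in\mathcal P=\{x>0:\ x,\log x\in\mathcal L_1\}.$$
Suppose we know only that $a\le u\le b$, where $a\le b$ are bounded measurable functions and $a\ge a_0>0$. Put $R=\|b/a\|_\infty$. We seek one link that works for all such $u$.

**Deriving the link.** Let $\chi:\mathbb R\to(0,\infty)$ be the increasing function defined by
$$\chi(z)-1-\log\chi(z)=z^2/2,$$
and set
$$x_\theta=a\,\chi(\theta/\sqrt a). \tag{3}$$
Then $f_a(x_\theta)=f_a^*+\frac12\|\theta\|_2^2$. On a grid, (3) is thus $\nabla\Phi^*$ for the perfect mirror map of $f_a$. On $[0,1]$ the same formula maps $\mathcal L_2$ into $\mathcal L_1$.

The inverse of $\chi$ is a signed root deviance [McCullagh and Nelder, 1989]. We will see that $\chi$ is convex and log-concave, which is the condition of Paninski [2004] for a link to preserve convexity of the negative log-likelihood.

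**Theorem 11.** *The link (3) is a bijection from $\mathcal L_2$ onto $\mathcal P$. For every $a\le u\le b$, the function $\theta\mapsto f_u(x_\theta)$ is $1$-strongly convex and $(R,1)$-conditioned. Conversely, if any bijection from $\mathcal L_2$ onto $\mathcal P$ makes both $f_a$ and $f_b$ $(L,\gamma)$-conditioned, then $L/\gamma\ge R$.*

**Convergence from samples.** Let $\Omega=[0,1]$. Let $K$ be a continuous positive definite kernel with $K(t,t)\le1$ and reproducing kernel Hilbert space $\mathcal K$. Write $K_t=K(t,\cdot)$ and $\ell=-\log\chi$, and let $\theta_u$ be the preimage of $u$ under (3).

Start from $\theta^{(0)}=0$. At step $k$, observe the arrivals $\tau_i$ of an independent Poisson process of intensity $u$, put $z=\theta^{(k-1)}/\sqrt a$, and update
$$\theta^{(k)}=\theta^{(k-1)}-\eta g^{(k)},\qquad g^{(k)}=\int_0^1K_t\sqrt{a(t)}\,\chi'(z(t))\,dt+\sum_iK_{\tau_i}\frac{\ell'(z(\tau_i))}{\sqrt{a(\tau_i)}} .$$
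This is pseudo mirror descent with a kernel-embedded pseudo-gradient.

**Corollary 12.** *If $a\le u\le b$ and $0<\eta\le[2R(1+2/a_0)]^{-1}$, then*
$$\frac1n\sum_{k=0}^{n-1}\mathbb E\big[f_u(x_{\theta^{(k)}})-f_u^*\big]\le\inf_{\vartheta\in\mathcal K}\Big\{R\|\vartheta-\theta_u\|_2^2+\frac{\|\vartheta\|_{\mathcal K}^2}{\eta n}\Big\}+2R\eta .$$

With $\eta\asymp n^{-1/2}$, the bound is $\mathcal O(n^{-1/2})$ when $\theta_u\in\mathcal K$. If $\mathcal K$ is dense in $\mathcal L_2$, it tends to zero for every admissible $u$, including discontinuous ones. Both proofs are in Appendix H.

### 3.2 An Obstruction for Hawkes Processes

Some barrier property is unavoidable (see Appendix I).

**Proposition 13.** *Suppose $f$ has a unique minimizer and $\kappa(f)<\infty$. If $x_k\in U$ converges to $x\notin U$, then $f(x_k)\to\infty$.*

Consider a Hawkes process with positive base intensity, and let $U$ be a cone of strictly positive triggering functions that contains the unique minimizer. The negative log-likelihood is convex and finite at $0$, so it stays bounded along $y/k\to0$. Hence no mirror map on $U$ gives both smoothness and the PL inequality globally. On a grid, adding $\epsilon\sum_j(y_j-\log y_j)$ for any $\epsilon>0$ puts the objective in Example 1, and its Euclidean dual condition number drops from $\infty$ to $1$.

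## 4 Conclusion

Mirror maps can give a strictly quasiconvex barrier any finite shape of the same kind. The best condition number in the theory of pseudo mirror descent is therefore determined by the norm, and quasiconvexity is what makes perfect conditioning possible for every inner product. For Poisson likelihoods, not knowing the objective costs exactly the factor $R$. We leave open the corresponding cost for other families of objectives.

# Appendix

## A Two Standard Lemmas

We use the variational principle of Ekeland [1974] in the following form. Let $S$ be continuous and bounded below on a Banach space. For every $w$ and $r>0$ there is $w'$ with
$$S(w')+r\|w-w'\|\le S(w),\qquad S\ge S(w')-r\|\cdot-\,w'\|. \tag{4}$$
If $S$ is differentiable at $w'$, its derivative there has norm at most $r$.

The Euclidean case of the first lemma is in Karimi et al. [2016].

**Lemma 14.** *If $F$ is $(L,\gamma)$-conditioned with unique minimizer $\theta^*$, then*
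$$\tfrac\gamma2\|\theta-\theta^*\|_*^2\le F(\theta)-F(\theta^*)\le\tfrac L2\|\theta-\theta^*\|_*^2 .$$

*Proof.* The upper bound follows by integrating the gradient. For the lower bound, let $S=\sqrt{2(F-F(\theta^*))}$. Away from $\theta^*$ we have $\|\nabla S\|=\|\nabla F\|/S\ge\sqrt\gamma$. So (4), with $w=\theta$ and $r<\sqrt\gamma$, forces $w'=\theta^*$ and gives $r\|\theta-\theta^*\|_*\le S(\theta)$. Let $r\uparrow\sqrt\gamma$. ∎

**Lemma 15.** *If $G$ is continuous and convex, and $G(\theta+v)+G(\theta-v)-2G(\theta)\le L\|v\|_*^2$ for all $\theta,v$, then $G$ has an $L$-Lipschitz gradient.*

*Proof.* The function $s\mapsto G(\theta+sv)$ is convex, and it becomes concave after subtracting $\frac L2s^2\|v\|_*^2$. Hence $G$ is differentiable, and its Bregman divergence satisfies $0\le\Delta(\theta',\theta)\le\frac L2\|\theta'-\theta\|_*^2$. Therefore
$$0\le\Delta(\theta'+v,\theta)\le\Delta(\theta',\theta)+\langle v,\nabla G(\theta')-\nabla G(\theta)\rangle+\tfrac L2\|v\|_*^2 .$$
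Minimizing over $v$ gives $\|\nabla G(\theta')-\nabla G(\theta)\|^2\le2L\Delta(\theta',\theta)\le L^2\|\theta'-\theta\|_*^2$. ∎

## B Proof of Theorem 3

We use the normalization of Section 2.1. It is undone by replacing $\Phi$ with $\Phi(\cdot-x^*)+\langle\theta^*,\cdot\rangle$.

The sets $C_t$ and $D_t$ are convex, weakly compact, and contain $0$. Each $h_t$ is nonnegative, sublinear and Lipschitz, and $h_t$ is nondecreasing in $t$. Moreover $\partial h_t(v)\subset D_t$, and $\theta\in D_t$ if and only if $\langle\theta,\cdot\rangle\le h_t$. We call the sum in (1) the cost of the chain.

### B.1 Existence

**Step 1: convexity.** Any level can be inserted into a chain, in its sorted position, by repeating the preceding point. The result is a chain with the same endpoint and cost. Two chains can thus be given the same list of levels.

A convex combination of them is then a chain, because each $C_t$ is convex. Its cost is at most the same combination of the two costs, because each $h_t$ is convex. So $V$ and $\Phi$ are convex, with $\Phi\ge0=\Phi(0)$.

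**Step 2: cutting chains.** Take a chain to $z$ of cost $c$, and let $t\ge0$. Let $y\in C_t$ be its last point of level at most $t$, or $y=0$ if there is none. Let $c'$ be the cost up to $y$. The remaining levels exceed $t$, so
$$c'+h_t(z-y)\le c. \tag{5}$$

If $x\in C_t$, we may append $x$ after $y$, at level $t$. This gives $V(x)\le c'+h_t(x-y)\le c+h_t(x-z)$. Take the infimum over chains and then the lower envelope in $z$:
$$\Phi(x)\le V(x)\le\Phi(z)+h_t(x-z)\qquad(x\in C_t,\ z\in\mathcal X). \tag{6}$$
In particular, $\Phi=V$ on $U$.

Next, suppose $\Phi(z)<\infty$. Apply (5) to chains whose endpoints tend to $z$ and whose costs tend to $\Phi(z)$. A subsequence of the cut points converges weakly in $C_t$. By weak lower semicontinuity of $\Phi$ and $h_t$,
$$\text{there is }y\in C_t\text{ with }\ \Phi(y)+h_t(z-y)\le\Phi(z). \tag{7}$$

**Step 3: domain and range.** Let $x\in C_t$. By (6), $x$ minimizes $\Phi+h_t(x-\cdot)$. Since $h_t$ is continuous, the subdifferential sum rule gives $\partial\Phi(x)\cap D_t\ne\emptyset$.

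Let $\theta\in D_t$. By (7), the infimum of $\Phi-\langle\theta,\cdot\rangle$ over $\mathcal X$ equals its infimum over $C_t$, which is attained. So $\theta$ is a subgradient of $\Phi$ at some point. As $G$ is finite, $\partial\Phi$ is onto $\mathcal X^*$.

**Step 4: the levels agree.** Let $\theta\in\partial\Phi(x)$.

If $G(\theta)<t$, then (7) gives $y\in C_t$ with
$$h_t(x-y)\le\Phi(x)-\Phi(y)\le\langle\theta,x-y\rangle .$$
Thus the functional $x-y$ attains its maximum over $D_t$ at $\theta$. Condition A3 for $G$ gives $x=y\in C_t$. Hence $f(x)\le G(\theta)<\infty$. Up to this point we have used only A1 for $f$, which together with Step 3 proves the remark after the theorem.

If $f(x)<t$, then for every $y\in C_t$, (6) gives
$$\langle\theta,y-x\rangle\le\Phi(y)-\Phi(x)\le h_t(y-x).$$
By A3 for $f$ and the Hahn–Banach theorem, the cone generated by $C_t-x$ is dense in $\mathcal X$. So $\langle\theta,\cdot\rangle\le h_t$, that is, $\theta\in D_t$. Hence $G(\theta)=f(x)$.

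**Step 5: bijectivity.** By Step 4, $G$ is constant on the convex set $\partial\Phi(x)$, and $f$ is constant and finite on the convex set $(\partial\Phi)^{-1}(\theta)$. By A2, each set has at most one point. With Steps 3 and 4, $\partial\Phi$ is a bijection from $U$ onto $\mathcal X^*$, and $f_\Phi=G$.

### B.2 Uniqueness

We first check two properties in each of the stated cases.

- (P1) For $\alpha>0$, $D_\alpha$ is a neighborhood of $0$, and its diameter tends to $0$ as $\alpha\downarrow0$.
- (P2) For $0<\alpha<\beta$ and $\lambda>1$, there is $\delta>0$ with $D_{t+\delta}\subset\lambda D_t$ for all $t\in[\alpha,\beta]$.

A finite, lower semicontinuous, convex $G$ is continuous. With the growth bound this gives (P1). Since $G(\theta/\lambda)\le G(\theta)/\lambda$, (P2) holds with $\delta=(\lambda-1)\alpha$.

In finite dimension, A3 says that $\{G<t\}\subset\operatorname{int}D_t$. So $G$ is continuous, and (P1) follows by compactness. By A1 and A2, $G$ increases strictly along rays from $0$. Hence $G(\theta)-G(\theta/\lambda)\ge\delta$ on the compact set $\{\alpha\le G\le\beta+1\}$, for some $\delta\in(0,1]$. This gives (P2).

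Now let $\Psi$ be another mirror map with $f_\Psi=G$. Then $\nabla\Psi(0)=0$, and we normalize so that $\Psi\ge0=\Psi(0)$. Along any chain,
$$\Psi(x_i)-\Psi(x_{i-1})\le\langle\nabla\Psi(x_i),x_i-x_{i-1}\rangle\le h_{t_i}(x_i-x_{i-1}).$$
So $\Psi\le\Phi$ on $U$.

For the reverse inequality, fix $x\in C_\beta$, $0<\alpha<\beta$ and $\lambda>1$. By (P2), choose $\alpha=t_0<\dots<t_m=\beta$ with $h_{t_i}\le\lambda h_{t_{i-1}}$. Put $y_m=x$, and let $y_{i-1}$ minimize $\Psi+h_{t_{i-1}}(y_i-\cdot)$. A minimizer exists, because this function is coercive by (P1).

The sum rule gives $\partial\Psi(y_{i-1})\cap D_{t_{i-1}}\neq\emptyset$, so $y_{i-1}\in C_{t_{i-1}}$. Comparing with the value at $y_i$ gives
$$h_{t_{i-1}}(y_i-y_{i-1})\le\Psi(y_i)-\Psi(y_{i-1}).$$
The chain $0,y_0,\dots,y_m$ therefore shows that $\Phi(x)\le h_\alpha(y_0)+\lambda\Psi(x)$. Since $y_0$ lies in the bounded set $C_\beta$, letting $\alpha\downarrow0$ and $\lambda\downarrow1$ gives $\Phi(x)\le\Psi(x)$.

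Thus $\Phi=\Psi$ on $U$. The suprema defining $\Phi^*$ and $\Psi^*$ are attained in $U$, so $\Phi^*=\Psi^*$, and $\Phi=\Psi$ everywhere. ∎

## C Proof of Corollary 4

Existence and uniqueness follow from Theorem 3 with $G=\frac12\|\cdot\|^2$. We keep the normalization, so $h_t=\sqrt{2t}\,\|\cdot\|$.

**Continuous differentiability.** In Example 1, let $x_k\to x\in U$. Then $\|\nabla\Phi(x_k)\|=\sqrt{2f(x_k)}\to\|\nabla\Phi(x)\|$, and every weak cluster point of $\nabla\Phi(x_k)$ lies in $\partial\Phi(x)$. So $\nabla\Phi(x_k)\to\nabla\Phi(x)$ in norm. A convex function with a continuous subgradient selection is $C^1$.

**Strong convexity.** For a piecewise affine path $c:[0,\tau]\to U$ from $0$ to $x$, let
$$J(c)=\int_0^\tau\big(\tfrac12\|\dot c\|^2+f(c)\big).$$
We claim that $\Phi(x)=\inf_{\tau,c}J(c)$. First, $\Phi(x)=\int\langle\nabla\Phi(c),\dot c\rangle\le J(c)$, because $\frac12\|\nabla\Phi\|^2=f$. Conversely, traverse each nontrivial segment $[x_{i-1},x_i]\subset C_{t_i}$ of a chain at speed $\sqrt{2t_i}$. The resulting path has $J$ at most the cost of the chain.

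Take paths $c_1,c_2$ to $x,y$, and give them equal duration by waiting at $0$. Put $d=c_1-c_2$. For $s\in[0,1]$,
$$J(sc_1+(1-s)c_2)\le sJ(c_1)+(1-s)J(c_2)-\frac{s(1-s)}2\int_0^\tau\big(\|\dot d\|^2+\mu^2\|d\|^2\big).$$
The integral is at least $2\mu\int\langle d,\dot d\rangle=\mu\|x-y\|^2$. Taking infima proves $\mu$-strong convexity. ∎

## D Proof of Proposition 5

Assume $\inf\psi=0$. The set $E_r=\{\|\nabla\psi\|_*\le r\}$ is convex, so $\psi$ is $r$-Lipschitz on it. For any $w$, (4) gives $w'\in E_r$ with $r\|w-w'\|\le\psi(w)-\psi(w')$. Consequently,
$$\psi(z)\le\psi(w')+r\|z-w'\|\le\psi(w)+r\|z-w\|\qquad(z\in E_r). \tag{8}$$

Fix $x_0,y_0$, $s\in[0,1]$ and $\lambda>1$. Choose $r_0>0$ with $x_0,y_0\in E_{r_0}$, and put $r_i=r_0\lambda^{-i}$. By (4), choose $x_{i+1}\in E_{r_{i+1}}$ with $r_{i+1}\|x_i-x_{i+1}\|\le\psi(x_i)-\psi(x_{i+1})$, and choose $y_{i+1}$ in the same way. Then $z_i=sx_i+(1-s)y_i$ lies in $E_{r_i}$, and for every $k$,
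$$\psi(z_0)-\psi(z_k)\le\sum_{i\ge0}r_i\|z_i-z_{i+1}\|\le\lambda\big(s\psi(x_0)+(1-s)\psi(y_0)\big).$$
Since the series converges,
$$r_k\|z_k-z_0\|\le\sum_{i<k}\lambda^{i-k}r_i\|z_i-z_{i+1}\|\to0 .$$
By (8), $\limsup_k\psi(z_k)\le\psi(w)$ for every $w$, so $\psi(z_k)\to0$. Letting $k\to\infty$ and then $\lambda\downarrow1$ proves convexity. ∎

## E Proofs of Theorem 6 and Corollary 7

**Lower bound.** Let $F=f_\Phi$ be $(L,\gamma)$-conditioned. It has a unique minimizer $\theta^*$. For $d_i$ as in (2), put $M_k=d_1+\dots+d_k$. Smoothness and the martingale property give
$$\mathbb EF(\theta^*+M_k)\le\mathbb EF(\theta^*+M_{k-1})+\tfrac L2\mathbb E\|d_k\|_*^2 . \tag{9}$$
Summing and using Lemma 14 gives $\gamma\,\mathbb E\|M_k\|_*^2\le L\sum_{i\le k}\mathbb E\|d_i\|_*^2$. So $L/\gamma\ge T^2$.

**Upper bound.** Suppose $T<\infty$. Following Pisier [1975], define
$$B(\theta)=\sup\Big\{\mathbb E\Big\|\theta+\sum_id_i\Big\|_*^2-T^2\sum_i\mathbb E\|d_i\|_*^2\Big\},$$
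with the supremum over the sequences in (2). Then $B$ is convex, even and 2-homogeneous, with $B(0)=0$ and $B\ge\|\cdot\|_*^2$.

Start a sequence with a fair step $\pm v$, and continue with a nearly optimal sequence for $\theta\pm v$. This shows that
$$\tfrac12\big(B(\theta+v)+B(\theta-v)\big)\le B(\theta)+T^2\|v\|_*^2 .$$
At $\theta=0$ we get $B\le T^2\|\cdot\|_*^2$, so $B$ is continuous.

Let $(e_i)_{i\ge1}$ be dense in the unit sphere of $\mathcal X$, and set
$$G(\theta)=\tfrac12B(\theta)+\tfrac\epsilon2\sum_i2^{-i}\langle\theta,e_i\rangle^2 .$$
This function is continuous, strictly convex and coercive, so it satisfies Assumption A. By Lemma 15 its gradient is $(T^2+\epsilon)$-Lipschitz. Homogeneity gives $\langle\theta,\nabla G(\theta)\rangle=2G(\theta)$, so for $\theta\neq0$,
$$\|\nabla G(\theta)\|^2\ge4G(\theta)^2/\|\theta\|_*^2\ge2G(\theta).$$
Thus $G$ is $(T^2+\epsilon,1)$-conditioned. Theorem 3 gives $\kappa(f)\le T^2+\epsilon$ for every $\epsilon>0$. ∎

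**The constants in Corollary 7.** These computations are classical in nature, and we include them for completeness. In a Hilbert space, orthogonality gives $T=1$. Below, the $\xi_i$ are independent fair signs.

For $\mathcal L_p$, put $q=p/(p-1)$, and suppose first that $q\ge2$. Ball et al. [1994] prove
$$\tfrac12\big(\|\theta+v\|_q^2+\|\theta-v\|_q^2\big)\le\|\theta\|_q^2+(q-1)\|v\|_q^2 .$$
Lemma 15 and (9), applied to $\frac12\|\cdot\|_q^2$, give $T^2\le q-1$.

For the reverse bound, let $r_i$ be the Rademacher functions on $[0,1]$. Put $P_k=\prod_{i\le k}(1+\epsilon\xi_ir_i)$ and $d_k=P_k-P_{k-1}$. Then $\|P_k\|_q^2=\rho^k$ and $\|d_k\|_q^2=\epsilon^2\rho^{k-1}$, where
$$\rho=\Big(\frac{(1+\epsilon)^q+(1-\epsilon)^q}2\Big)^{2/q}=1+(q-1)\epsilon^2+\mathcal O(\epsilon^4).$$
So (2) implies $(\rho^{k/2}-1)^2\le T^2\epsilon^2(\rho^k-1)/(\rho-1)$. Letting $k\to\infty$ and then $\epsilon\to0$ gives $T^2\ge q-1=1/(p-1)$.

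If $q<2$, take $d_i=\xi_iv_i$ with disjointly supported unit vectors $v_i$. Then $m^{2/q}\le T^2m$ for all $m$, so $T=\infty$.

For $\ell_1^n$, compare $\ell_\infty^n$ with $\ell_q^n$ at $q=2\log n$. This gives $T^2\le n^{2/q}(q-1)\le2e\log n$. For $m=\lfloor\log_2n\rfloor$, index $2^m$ coordinates by $\sigma\in\{\pm1\}^m$ and take $d_i=\xi_i(\sigma_i)_\sigma$. Then $\|\sum_id_i\|_\infty=m$, so $T^2\ge m$. ∎

## F Proofs of Theorem 8 and Proposition 10

Suppose $f_\Phi$ is $(L,\gamma)$-conditioned, and write $\theta(\cdot)=\nabla\Phi(\cdot)-\nabla\Phi(x^*)$. Let $z\ne y$ be points of $U$ with
$$\langle\theta(z),y-z\rangle\ge c\,\|\theta(z)\|_*\|y-z\|$$
for some $c>0$. Monotonicity of $\nabla\Phi$ gives $\|\theta(y)\|_*\ge c\|\theta(z)\|_*$. By Lemma 14,
$$f(z)-f^*\le\frac L{\gamma c^2}\,(f(y)-f^*). \tag{10}$$

**Theorem 8.** We may assume that $z$ lies strictly between $x$ and $y$. Let $e$ be the unit vector from $x$ toward $y$. Decompose vectors as $v=v_1e+v'$ with $v'\perp e$, and for $0<\epsilon<1$ set
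$$\|v\|_\epsilon^2=v_1^2+\epsilon^{-4}\|v'\|^2 .$$
For this norm choose a mirror map with $L/\gamma\le K+\epsilon$. Choose $p$ with $\|p\|_\epsilon=1$ and $\langle\theta(z),p\rangle=\|\theta(z)\|_{\epsilon,*}$. Then $\|p'\|\le\epsilon^2$. After exchanging $x$ and $y$ if necessary, $p_1\ge0$ along a sequence $\epsilon\to0$.

Write $y=z+se$ with $s>0$, and put
$$y_\epsilon=z+s\,\frac{p+\epsilon e}{p_1+\epsilon}=y+\frac{s\,p'}{p_1+\epsilon}.$$
Then $\|y_\epsilon-y\|\le s\epsilon$, so $y_\epsilon\in U$ for small $\epsilon$. Also $\|p+\epsilon e\|_\epsilon\le1+\epsilon$ and $\langle\theta(z),p+\epsilon e\rangle\ge(1-\epsilon)\|\theta(z)\|_{\epsilon,*}$. So (10) applies to $y_\epsilon$ with $c=(1-\epsilon)/(1+\epsilon)$. Let $\epsilon\to0$ and use the continuity of $f$. ∎

**Proposition 10.** The function $f$ is 2-homogeneous and at least $\frac12\|x\|^2$, so it has PL constant $1$, as in Appendix E.

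In polar coordinates, $x_1^2x_2^2/\|x\|^2=r^2w(\alpha)$ with $w=(1-\cos4\alpha)/8$. Its Hessian in the polar frame is
$$\begin{pmatrix}2w&w'\\w'&2w+w''\end{pmatrix},$$
whose absolute row sums are at most $5/2$. Since $\nabla f$ is continuous at $0$, it is $L$-Lipschitz.

Take $z=(1,1)$. It lies inside the triangle with vertices $(0,0)$, $(4,0)$ and $(0,4)$, and $f\le8$ at each vertex. The directions from $z$ to the vertices have pairwise cosines at least $-3/5$. So every direction has cosine at least $1/\sqrt5$ with one of them. By (10), $1+\beta/2=f(z)\le40\,\kappa(f)$, which gives $\kappa(f)\ge L/200$. ∎

## G Proof of Theorem 9

Part (b) implies (c) by Lemma 14, and (c) implies (a) by Theorem 8. Assume (a). Replacing $f$ by $f(A^{1/2}\cdot)-f^*$, we may take $A=I$ and $f^*=0$. Quasiconvexity excludes a strict local maximum on a line, so
$$\langle\nabla f(x),\xi\rangle=0\ \Longrightarrow\ \langle\xi,\nabla^2f(x)\xi\rangle\ge0 . \tag{11}$$
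The local construction in Step 1 is classical [Helffer and Sjöstrand, 1984]. We use (11) to show that it never breaks down.

**Step 1: the unstable manifold.** Let $\varphi_t$ be the flow of $X(x,\theta)=(\theta,\nabla f(x))$ on $U\times\mathbb R^n$. It preserves $\frac12\|\theta\|^2-f(x)$ and the standard symplectic form. The equilibrium $p^*=(x^*,0)$ is hyperbolic, and its unstable subspace is the graph of $\nabla^2f(x^*)^{1/2}$.

By the unstable manifold theorem, the points whose backward orbits converge to $p^*$ form a connected, injectively immersed, $n$-dimensional $C^\infty$ manifold $\Lambda$, tangent to this graph at $p^*$. Its tangent vectors contract to zero backward in time. Hence $f=\frac12\|\theta\|^2$ on $\Lambda$, and the symplectic form vanishes on $T\Lambda$. Differentiating the first identity gives
$$\langle\nabla f,\xi\rangle=\langle\theta,\zeta\rangle\qquad\text{for }(\xi,\zeta)\in T\Lambda. \tag{12}$$
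Also, $x\ne x^*$ on $\Lambda\setminus\{p^*\}$.

Along any orbit, $\dot f=\langle\theta,\nabla f\rangle$ and $\ddot f=\|\nabla f\|^2+\langle\theta,\nabla^2f\,\theta\rangle$. By (11),
$$x\ne x^*\text{ and }\dot f=0\ \Longrightarrow\ \ddot f>0 . \tag{13}$$

**Step 2: the form $Q(\xi,\zeta)=\langle\xi,\zeta\rangle$ is positive definite on $T\Lambda$.** This holds near $p^*$. Suppose that it first fails along some nonconstant orbit at time $0$. At that time $Q$ is positive semidefinite and has a null vector $v\ne0$.

For $t<0$ we have $\dot f=Q(X)>0$. By (13), $\dot f>0$ at $t=0$ as well. The null vector $v=(\xi,\zeta)$ is $Q$-orthogonal to $X$, so $\langle\nabla f,\xi\rangle+\langle\theta,\zeta\rangle=0$. By (12), both terms vanish. In particular, $v$ and $X$ are linearly independent.

For $t\le0$ put $(\xi_t,\zeta_t)=D\varphi_tv-c(t)X$, with $X$ evaluated along the orbit. Choose the smooth function $c$ so that $\langle\nabla f,\xi_t\rangle=0$, which is possible because $\dot f>0$. Then $c(0)=0$, and $(\xi_t,\zeta_t)$ is a nonzero tangent vector to $\Lambda$. By (12), $\langle\theta,\zeta_t\rangle=0$. The linearized equations give
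$$\dot\xi_t=\zeta_t-\dot c\,\theta,\qquad\dot\zeta_t=\nabla^2f\,\xi_t-\dot c\,\nabla f .$$
Therefore, by (11),
$$\frac d{dt}\langle\xi_t,\zeta_t\rangle=\|\zeta_t\|^2+\langle\xi_t,\nabla^2f\,\xi_t\rangle\ge0 .$$
It follows that $0=Q(v)\ge Q(\xi_{-1},\zeta_{-1})>0$, a contradiction.

Thus the projections $\pi_x:\Lambda\to U$ and $\pi_\theta:\Lambda\to\mathbb R^n$ are local diffeomorphisms. Moreover, $\dot f>0$ on $\Lambda\setminus\{p^*\}$.

**Step 3: the projections are proper.** First, $f$ is unbounded along every nonconstant orbit in $\Lambda$. Otherwise the orbit stays in a compact subset of $U\times\mathbb R^n$. Then $f$ is a positive constant on its nonempty invariant limit set, which contradicts (13).

An open neighborhood $\Lambda_0$ of $p^*$ in $\Lambda$ is a graph over a neighborhood of $x^*$. So for small $\epsilon>0$, the sets $N=\Lambda_0\cap\{f\le\epsilon\}$ and $\Sigma=\Lambda_0\cap\{f=\epsilon\}$ are compact. Every nonconstant orbit in $\Lambda$ starts in $N$ and leaves it through $\Sigma$.

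Hence, for $c>\epsilon$, the set $\Lambda\cap\{f\le c\}$ is the union of $N$ and the image of $\Sigma\times[0,c-\epsilon]$ under the flow of $X/\dot f$. It is therefore compact in the manifold topology of $\Lambda$. Since $f=\frac12\|\theta\|^2$ on $\Lambda$, both projections are proper.

**Step 4: conclusion.** A proper local diffeomorphism from a connected manifold to a simply connected one is a diffeomorphism. So $\pi_\theta\circ\pi_x^{-1}:U\to\mathbb R^n$ is a diffeomorphism. Its Jacobian is symmetric by Step 1 and positive definite by Step 2. It therefore equals $\nabla\Phi$ for a smooth $\Phi$ with $\nabla^2\Phi\succ0$, and $f=\frac12\|\nabla\Phi\|^2$.

The closed convex extension of $\Phi$ has no subgradient at any $y\notin U$. Such a subgradient would equal $\nabla\Phi(x)$ for some $x\in U$, which would make $\Phi$ affine on $[x,y]$. So $\Phi$ is a mirror map. ∎

## H Proofs of Theorem 11 and Corollary 12

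**Properties of $\chi$.** Taylor's formula gives $2(y-1-\log y)=(y-1)^2w(y)$, where
$$w(y)=2\int_0^1\frac{1-s}{(1-s+sy)^2}\,ds .$$
Here $w(1)=1$, $w$ is decreasing, and $y^2w(y)$ is increasing. The inverse of $\chi$ is $y\mapsto(y-1)\sqrt{w(y)}$, which has derivative $1/(y\sqrt{w(y)})$. So $\chi$ is smooth, and at $y=\chi(z)$,
$$\chi'(z)=y\sqrt{w(y)},\qquad\ell'(z)=-\sqrt{w(y)} .$$
Both derivatives increase with $z$. The defining equation of $\chi$ gives $\chi''+\ell''=1$. Hence $0\le\ell''\le1$. Also $|\ell'(z)|\le1$ for $z\ge0$.

**Upper bound.** For $y>0$, the function $y-1-\log y$ is integrable exactly when $y$ and $\log y$ are. So (3) is a bijection from $\mathcal L_2$ onto $\mathcal P$.

The integrand of $F_u(\theta)=f_u(x_\theta)$ has a bounded first derivative at $\theta(t)=0$. Its second derivative is
$$\chi''+\frac ua\,\ell''=1+\Big(\frac ua-1\Big)\ell''\in[1,R].$$
So $F_u$ is $1$-strongly convex and has an $R$-Lipschitz gradient. Strong convexity gives the PL inequality with $\gamma=1$.

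**Lower bound.** Fix $R'<R$. The set $E=\{b/a>R'\}$ has positive measure. Let $x_N=e^{-N}$ on $E$ and $x_N=1$ elsewhere, so that $f_u(x_N)=N\int_Eu+\mathcal O(1)$.

The unique minimizer of $f_u$ is $u$. Let $\theta_N,\theta_a,\theta_b$ be the preimages of $x_N,a,b$ under the given bijection. Lemma 14 gives
$$f_b(x_N)-f_b^*\le\tfrac L2\|\theta_N-\theta_b\|_2^2,\qquad f_a(x_N)-f_a^*\ge\tfrac\gamma2\|\theta_N-\theta_a\|_2^2 .$$
The first inequality forces $\|\theta_N\|_2\to\infty$. Dividing and letting $N\to\infty$ gives $L/\gamma\ge\int_Eb\big/\int_Ea\ge R'$. ∎

**Corollary 12.** We follow the standard analysis of stochastic gradient descent. Put $\mathcal E=F_u-f_u^*$, and condition on $\theta=\theta^{(k-1)}$. By Campbell's formula, $\mathbb Eg^{(k)}=\int K_t\,[\nabla F_u(\theta)](t)\,dt$. Therefore
$$\langle\mathbb Eg^{(k)},\theta-\vartheta\rangle_{\mathcal K}\ge\mathcal E(\theta)-\mathcal E(\vartheta),\qquad\|\mathbb Eg^{(k)}\|_{\mathcal K}^2\le\|\nabla F_u(\theta)\|_2^2\le2R\,\mathcal E(\theta).$$
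Since $u\ge a$, we have $\theta_u\ge0$, so $\ell'(z)^2\le2+2(\theta-\theta_u)^2/a_0$. Strong convexity gives $\|\theta-\theta_u\|_2^2\le2\mathcal E(\theta)$. The variance formula for Poisson sums then gives
$$\mathbb E\|g^{(k)}-\mathbb Eg^{(k)}\|_{\mathcal K}^2=\int_0^1 K(t,t)\,\frac ua\,\ell'(z)^2\,dt\le2R+\frac{4R}{a_0}\mathcal E(\theta).$$
Expanding the square and using the bound on $\eta$,
$$\mathbb E\|\theta^{(k)}-\vartheta\|_{\mathcal K}^2\le\|\theta-\vartheta\|_{\mathcal K}^2-\eta\,\mathcal E(\theta)+2\eta\,\mathcal E(\vartheta)+2R\eta^2 .$$
Take expectations, sum over $k=1,\dots,n$, and use $2\mathcal E(\vartheta)\le R\|\vartheta-\theta_u\|_2^2$. ∎

## I Proof of Proposition 13

Choose a mirror map for which $f_\Phi$ is $(L,\gamma)$-conditioned. Suppose that $f(x_k)$ is bounded along a subsequence. By Lemma 14, so is $\nabla\Phi(x_k)$, and a further subsequence converges weakly to some $\theta$. Passing to the limit in
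$$\Phi(y)\ge\Phi(x_k)+\langle\nabla\Phi(x_k),y-x_k\rangle$$
gives $\theta\in\partial\Phi(x)$. Hence $x\in U$, a contradiction. ∎
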